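# Minimax Leakage of GMM Signals over MIMOME Gaussian Channels in the Low-Noise Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian mixture model (GMM) signaling of Renna, Laurenti and Tomasin, the secret message selects a Gaussian distribution, and one sample of it is sent over a real multiple-antenna wiretap (MIMOME) channel. If Bob has $d$ antennas and Eve has $m<d$, the leakage can be made to vanish for almost every eavesdropper channel, without wiretap coding. We prove that it cannot vanish uniformly over these channels, and we find how small it can be. We consider all schemes with one Gaussian per message whose error probability vanishes in the low-noise limit, and we let the largest message probability tend to zero. The least worst-case leakage is then within an absolute constant factor of
$$G(d,m)=\tfrac12\Big[\psi\big(\tfrac d2\big)-\psi\big(\tfrac{d-m}2\big)-m\ln\tfrac d{d-1}\Big]\ \text{nats},$$
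where $\psi$ is the digamma function. It is asymptotic to $G(d,m)$ as $d\to\infty$, uniformly in $m$. Gaussians on equidistributed hyperplanes attain this bound.

## I. Introduction

Secrecy over a wiretap channel [1] is usually obtained by coding over long blocks. This is how the secrecy capacity of the MIMOME channel is reached [2]. Long codes also protect against every eavesdropper in a prescribed family, as shown by He and Yener [3], Schaefer and Loyka [4], and Campello, Ling and Belfiore [5].

A different approach puts the message in the statistics of a single transmitted vector. Reeves *et al.* [6] used Gaussians on coordinate subspaces against a known eavesdropper. Renna, Laurenti and Tomasin [7] allowed $K$ arbitrary Gaussian classes and an unknown eavesdropper with fewer antennas than Bob. Their classes lie on nearly coincident subspaces. Bob separates them as the noise vanishes, while the leakage tends to zero for almost every eavesdropper channel.

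We ask how far this guarantee can be improved toward the worst-case guarantee of [3]–[5]. The worst-case leakage is a max-sliced mutual information in the sense of [8]. We know of no earlier determination of its minimum over Gaussian classes. Let $\Lambda(d,m)$ denote this minimum for the schemes described in the abstract. Our results are these:

1. For all $1\le m<d$, we have $m^2/(768d^2)\le\Lambda(d,m)\le G(d,m)$, and $\Lambda/G$ is bounded below by a positive absolute constant.
2. As $d\to\infty$, $\Lambda/G\to1$ uniformly in $m$. Thus $\Lambda\sim m(m+1)/(4d^2)$ if $m/d\to0$, and
$$\Lambda\to\varphi(\rho):=\tfrac12\Big[\ln\tfrac1{1-\rho}-\rho\Big]\qquad\text{if } m/d\to\rho\in(0,1).$$
3. The restriction to one Gaussian per message is essential. With finite mixtures, the worst-case leakage can be made arbitrarily small for each fixed number of messages.

The main work is in the converse, since the means and covariances are arbitrary and their mixture may be far from Gaussian. Eve first changes coordinates to make the null vectors of the classes isotropic, by the Tyler–Forster normalization [9]–[11]. She then draws her channel at random. We analyze her observation with an integration by parts of Stein–Haff type [12] and a second sample from the posterior, a standard device in Bayesian inference.

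Section II sets up the problem, Section III contains the proofs, Section IV evaluates the bounds, and Section V concludes. Information is measured in nats. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

## II. System Model

Alice sends $x\in\mathbb R^n$. Bob and Eve receive
$$y=\Phi_{\rm b}x+w_{\rm b},\qquad z=\Phi_{\rm e}x+w_{\rm e},$$
where the noises are $\mathcal N(0,\sigma^2I)$. The matrix $\Phi_{\rm b}\in\mathbb R^{d\times n}$ has rank $d$ and is known to everyone. The matrix $\Phi_{\rm e}\in\mathbb R^{m\times n}$, with $1\le m<d$ and $\|\Phi_{\rm e}\|\le1$, is known only to Eve.

### A. Transmission Technique

The message $c$ equals $k\in\{1,\dots,K\}$ with probability $p_k>0$. Alice sends $x\sim\mathcal N(\mu_c,\Sigma_c)$, subject to $\mathbb E|x|^2\le P$. All these parameters are public.

Let $A_k$ be the affine support of $\Phi_{\rm b}x$ given $c=k$. Two Gaussians are equivalent if their supports agree, and mutually singular otherwise. Hence Bob's error probability vanishes as $\sigma\to0$ exactly when the $A_k$ are distinct. We then call the GMM *decodable*.

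### B. Problem Statement

The leakage increases as $\sigma$ decreases. Its worst case in the low-noise limit is therefore
$$L=\lim_{\sigma\to0}\sup_{\Phi_{\rm e}}\mathbb I(c;z)=\sup_{\Phi_{\rm e}}\mathbb I(c;\Phi_{\rm e}x).$$
We study
$$\Lambda(d,m)=\lim_{\varepsilon\to0}\ \inf\big\{L:\ \text{the GMM is decodable and }\max_kp_k\le\varepsilon\big\}.$$
This covers $K$ equiprobable messages with $K\to\infty$. Our bounds do not depend on $n$, $P$ or $\Phi_{\rm b}$.

The design of [7] is as bad as possible for this criterion when $m\ge2$. There $x=W(\epsilon)^c\,s$, where $s$ is Gaussian on the first $d-1$ coordinates. Expanding the Cayley matrix $W(\epsilon)$ gives
$$x_n=-2c\,\epsilon\sum_{i<d}s_i+O(\epsilon^2).$$
An eavesdropper who observes $x_n$ and $\sum_{i<d}x_i$ recovers $c$ from their ratio as $\epsilon\to0$. So $L\to\ln K$. This is consistent with the almost-everywhere statement of [7].

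## III. Low-Noise Regime

Call a GMM in $\mathbb R^d$ *balanced* if every $\Sigma_k$ has rank $d-1$ and the unit vectors $u_k$ spanning their kernels satisfy
$$\sum_kp_ku_ku_k^T=I/d.$$
The means are arbitrary. Let $\Phi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries. From now on, put $z=\Phi x$ and $\bar I=\mathbb I(c;z\mid\Phi)$. Let $I^*(d,m)$ be the infimum of $\bar I$ over balanced GMMs.

We use the following existence theorem for Tyler's estimator [9], [10]. Suppose a random nonzero vector $u\in\mathbb R^j$ satisfies $\Pr(u\in W)<\dim W/j$ for every proper nonzero subspace $W$. Then some invertible $M$ satisfies $\mathbb E[(Mu)(Mu)^T/|Mu|^2]=I/j$.

**Lemma 1.** $\displaystyle\Lambda(d,m)\ge\min_{m<j\le d}\frac jd\,I^*(j,m).$

*Proof.* Eve can observe any $m$ linear functions of $\Phi_{\rm b}x$, so we may assume that $\Phi_{\rm b}=I_d$. At most one $A_k$ equals $\mathbb R^d$. For each other class, choose an affine hyperplane $H_k\supseteq A_k$ that contains $A_l$ only if $A_l\subseteq A_k$. A generic hyperplane through $A_k$ has this property. Let $u_k$ be its normal.

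For a nonzero subspace $W$, let $\mathcal C(W)=\{k:u_k\in W\}$. Choose $W$ to maximize $\Pr(c\in\mathcal C(W))/\dim W$, with the least dimension $j$ among the maximizers. Write $\mathcal C=\mathcal C(W)$. Then
$$q:=\Pr(c\in\mathcal C)\ge(1-\varepsilon)j/d,\qquad \mathbb I(c;\Phi_{\rm e}x)\ge q\,\mathbb I(c;\Phi_{\rm e}x\mid c\in\mathcal C).$$

Condition on $c\in\mathcal C$. The projection $x_W$ of $x$ on $W$ determines the set $\{k\in\mathcal C:x\in H_k\}$. Almost surely this set equals $\{k\in\mathcal C:A_c\subseteq A_k\}$, which determines $c$. If $j\le m$, Eve can observe $x_W$. Then $L\ge q\ln(q/\varepsilon)$, which diverges as $\varepsilon\to0$.

Suppose $j>m$. By the minimality of $j$, the existence theorem applies to $u_c$ in $W$. Replace $x_W$ by $M^{-T}x_W$. We obtain a GMM in $\mathbb R^j$ with distinct supports and isotropic unit null vectors. It remains to show that its $\bar I$ is at least $I^*(j,m)$, although its ranks may be below $j-1$.

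Replacing $\Sigma_k$ by $\Sigma_k+t(I-u_ku_k^T)$, with $t>0$, gives a balanced GMM with output $z^t$. Put $\tilde c=c$ if $\operatorname{rank}\Sigma_c<m$, and $\tilde c=*$ otherwise. A generic $\Phi$ maps distinct affine subspaces of dimension below $m$ to distinct subspaces, so $(z,\Phi)$ determines $\tilde c$. For the remaining classes, the law of $z^t$ given $\Phi$ converges in total variation to that of $z$ as $t\to0$. Therefore
$$I^*(j,m)\le\mathbb H(\tilde c)+\Pr(\tilde c=*)\,\mathbb I(c;z^t\mid\Phi,\tilde c=*)\ \longrightarrow\ \bar I.\qquad\blacksquare$$

For a balanced GMM, define
$$S_k=\Phi\Sigma_k\Phi^T,\quad v_k=\Phi u_k,\quad B_k(\eta)=\eta(S_k+\eta I)^{-1},\quad D_k(\eta)=\operatorname{tr}B_k(\eta).$$
The matrix $S_k$ is almost surely invertible. The converse rests on two facts:
$$v_k\sim\mathcal N(0,I_m)\text{ is independent of }S_k,\qquad \sum_kp_kv_kv_k^T=\Phi\Phi^T/d.\tag{1}$$

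**Lemma 2.** For each class and each $\eta>0$, with $\dot D=\eta\,\partial D/\partial\eta$,
$$\operatorname{Var}D\le m,\qquad \mathbb E\operatorname{tr}(\Phi^TB\Phi)=\mathbb E\big[(d-m+D)D-\dot D\big],\tag{2}$$
$$\mathbb E\,\frac{\operatorname{tr}(\Phi^TS^{-1}\Phi)}{\operatorname{tr}S^{-1}}\le d-m+1.\tag{3}$$

*Proof.* By eigenvalue interlacing, deleting a row of $\Phi$ lowers $D$ by an amount in $[0,1]$. The Efron–Stein inequality gives the variance bound.

Put $R=(S+\eta I)^{-1}$. Differentiation with respect to the entries of $\Phi$ gives
$$\operatorname{div}(R\Phi)=(d-\operatorname{tr}RS)\operatorname{tr}R-\operatorname{tr}R^2S.$$
Here $\operatorname{tr}RS=m-D$ and $\eta\operatorname{tr}R^2S=\dot D$. Gaussian integration by parts proves (2). Similarly,
$$\operatorname{div}\frac{R\Phi}{\operatorname{tr}R}=d-m+D-\frac{\operatorname{tr}R^2S}{\operatorname{tr}R}+\frac{2\operatorname{tr}R^3S}{(\operatorname{tr}R)^2}\le d-m+D+1,$$
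because $\operatorname{tr}R^3S\le\operatorname{tr}R\cdot\operatorname{tr}R^2S$ and $\operatorname{tr}R^2S\le\operatorname{tr}R$. Integrate by parts and let $\eta\to0$ to obtain (3). $\blacksquare$

We now express $\bar I$ through a hypothesis test. Let $f_k$ be the density of $z$ given $\Phi$ and $c=k$, and let $f=\sum_kp_kf_k$. Define two laws of $(c,c',z)$ given $\Phi$:
$$\mathbb P_1:\ p_cp_{c'}f_cf_{c'}/f,\qquad\qquad \mathbb P_0:\ p_cp_{c'}f_{c'}.$$
Under $\mathbb P_1$, the pair $(c,z)$ has its true law and $c'$ is a second sample from the posterior. Under $\mathbb P_0$, the output comes from class $c'$ and $c$ is independent of everything else. The divergence of $\mathbb P_1$ from $\mathbb P_0$ is $\bar I$. The Donsker–Varadhan inequality thus gives, for every $g$ integrable under $\mathbb P_1$,
$$\bar I\ge\mathbb E_1g-\ln\mathbb E_0e^g.\tag{4}$$

Abbreviate $S=S_c$, $S'=S_{c'}$ and $v=v_c$. Let $\lambda_i$ be the eigenvalues of $S^{-1}S'$, and put $\delta_i=|\lambda_i-1|/(\lambda_i+1)$ and $\nu=\Phi(\mu_{c'}-\mu_c)$. The Bhattacharyya coefficient of the two classes is
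$$\beta=\int\!\sqrt{f_cf_{c'}}=\prod_i(1-\delta_i^2)^{1/4}\,e^{-\nu^T(S+S')^{-1}\nu/4}.\tag{5}$$
Jensen's inequality applied to $-\bar I=\mathbb E_1\ln(f/\sqrt{f_cf_{c'}})$ gives the usual cutoff-rate bound
$$\bar I\ge-\ln\mathbb E_0\beta\ge\mathbb E_0(1-\beta).\tag{6}$$
Finally, a Gaussian variable $T$ with any mean and with variance at least $1/\kappa$ satisfies
$$\mathbb Ee^{-bT^2/2}\le\sqrt{\kappa/(\kappa+b)}\qquad(b>0).\tag{7}$$

The next lemma holds in every dimension.

**Lemma 3.** $\displaystyle I^*(d,m)\ge\max\Big\{\frac{m^2}{768d^2},\ \frac12\ln\frac d{d-m+1}-1.14\Big\}.$

*Proof.* Put $\delta=\max_i\delta_i$. By (5) and (6), $\bar I\ge\mathbb E_0\delta^2/4$. For the first bound it suffices to show that $\mathbb E_0\delta^2\ge m^2/(192d^2)$.

Suppose $m\ge2$, and put
$$\chi=\frac{v^TS^{-1}v}{\operatorname{tr}S^{-1}},\qquad\chi'=\frac{v^TS'^{-1}v}{\operatorname{tr}S'^{-1}}.$$
By (1) and (3), $\mathbb E_0\chi=1$, $\mathbb E_0\chi^2\le3$ and $\mathbb E_0\chi'\le1-(m-1)/d$. Also $\chi'\ge\big(\frac{1-\delta}{1+\delta}\big)^2\chi\ge(1-4\delta)\chi$. Hence
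$$(m-1)/d\le4\,\mathbb E_0[\chi\delta]\le4\sqrt{3\,\mathbb E_0\delta^2},$$
which suffices because $m-1\ge m/2$.

Suppose $m=1$. Put $\tau=\operatorname{tr}\Sigma_{c'}$, $F=S/(S+\tau)$ and $F'=S'/(S'+\tau)$. Then $|F-F'|\le\delta$, and $\mathbb E_0[(v^2-1)F]=0$ by (1). The variable $Y=S'/\tau$ has mean $1$ and second moment at most $3$. By (1) and integration by parts,
$$\mathbb E_0[(v^2-1)F']=\frac1d\,\mathbb E_0[(|\Phi|^2-d)F']=\frac2d\,\mathbb E_0\frac Y{(1+Y)^2}\ge\frac1{8d}.$$
The last step is Jensen's inequality for the law weighted by $Y$. Since $\mathbb E(v^2-1)^2=2$, we get $\mathbb E_0\delta^2\ge1/(128d^2)$.

For the second bound, put
$$\alpha=v^TS^{-1}v,\quad\alpha'=v^TS'^{-1}v,\quad N_k=\tfrac1d\operatorname{tr}(\Phi^TS_k^{-1}\Phi),\quad T=\frac{v^TS^{-1}(z-\Phi\mu_c)}{\sqrt\alpha}.$$
Under $\mathbb P_1$, $T$ is standard normal. Under $\mathbb P_0$, given $(\Phi,c,c')$, it is Gaussian with variance at least $\alpha/\alpha'$, by the Cauchy–Schwarz inequality. Take $g=\frac12\ln(\alpha/N_{c'})-T^2/2$. It is integrable, since $\alpha$ and $N_k$ are nonzero rational functions of $\Phi$. By (7) and (1),
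$$\mathbb E_0e^g\le\mathbb E_0\sqrt{\alpha'/N_{c'}}\le1.$$
Under $\mathbb P_1$, the pairs $(\Phi,c)$ and $(\Phi,c')$ have the same law. So (4) and (3) give
$$\bar I\ge\tfrac12\mathbb E\ln\frac\alpha{N_c}-\tfrac12\ge\tfrac12\mathbb E\ln\chi+\tfrac12\ln\frac d{d-m+1}-\tfrac12.$$
Given $S$, the variable $\chi$ is a convex combination of squares of standard normals. By concavity, $\mathbb E\ln\chi\ge\mathbb E\ln\mathcal N(0,1)^2>-1.28$. $\blacksquare$

The last argument loses a constant because $\chi$ need not concentrate when $\Sigma_c$ is ill-conditioned. We remove this loss by adding noise at a level adapted to each class.

**Lemma 4.** If $m/d\to\rho\in(0,1)$, then $\liminf I^*(d,m)\ge\varphi(\rho)$.

*Proof.* Consider a sequence of balanced GMMs. We may assume that $\bar I$ is bounded. Put $\ell=m^{3/4}$ and $h=m^{2/3}$. Since $\mathbb ED_k(\eta)$ increases continuously from $0$ to $m$, we can define $\eta_k$ and $\eta_k^+$ by
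$$\mathbb ED_k(\eta_k)=\ell,\qquad\mathbb ED_k(\eta_k^+)=\ell+h.$$
Call $(c,c')$ *bad* if $\eta_c>\eta_{c'}^+$. Write $B=B_c(\eta_c)$ and $B'=B_{c'}(\eta_c)$, with traces $D$ and $D'$.

*Step 1: bad pairs are rare under $\mathbb P_1$.* Diagonalize simultaneously: $B=\sum_ib_ib_i^T$ and $B'=\sum_i\tilde\lambda_ib_ib_i^T$. Both matrices are at most $I$. So the numbers $t_i=(1+\tilde\lambda_i)|b_i|^2$ are at most $2$, and they sum to $D+D'$. With $\tilde\delta_i=|\tilde\lambda_i-1|/(\tilde\lambda_i+1)$,
$$(D'-D)^2\le\Big(\sum_i\tilde\delta_it_i\Big)^2\le2(D+D')\sum_i\tilde\delta_i^2.$$
Adding noise of variance $\eta_c$ to both classes can only increase $\beta$. Formula (5) for the noisy classes therefore yields
$$\beta\le\exp\Big(-\frac{(D'-D)^2}{8(D+D')}\Big).$$
For a fixed bad pair, $D$ has mean $\ell$ and $D'$ has mean above $\ell+h$. By (2), $D\le\ell+h/3$ and $D'\ge\ell+2h/3$ except with probability $18m/h^2$. Hence the average of $\beta$ over $\Phi$ is at most
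$$\omega:=18m/h^2+e^{-h^2/(216\ell)}\to0.$$
Where $f_c/f$ and $f_{c'}/f$ are both at most $\omega^{-1/2}$, we have $f_cf_{c'}/f\le\omega^{-1/2}\sqrt{f_cf_{c'}}$. Also $\mathbb E_1\max\{0,\ln(f_c/f)\}\le\bar I+1$. By Markov's inequality,
$$\mathbb P_1(\text{bad})\le\omega^{1/2}+\frac{4(\bar I+1)}{\ln(1/\omega)}\to0.$$

*Step 2: the test.* Adjoin an independent $\zeta\sim\mathcal N(0,I_m)$ to both laws, and put
$$T=\frac{v^TB\,(z-\Phi\mu_c+\sqrt{\eta_c}\,\zeta)}{\sqrt{\eta_c\,v^TBv}}.$$
Under $\mathbb P_1$, $T$ is standard normal. Under $\mathbb P_0$, given $(\Phi,c,c')$, it is Gaussian with variance
$$\frac{v^TBB'^{-1}Bv}{v^TBv}\ge\frac{v^TBv}{v^TB'v}.$$
Let $\mathcal G$ be the event that the pair is not bad and $v^TBv\ge\ell-h$. By (1) and (2), $v^TBv$ has mean $\ell$ and variance at most $2\ell+m$. Thus $\mathbb P_1(\mathcal G)\to1$.

On $\mathcal G$ we have $B'\preceq B_{c'}(\eta_{c'}^+)$. The variance above is then at least $1/X$, where
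$$X=\frac{v^TB_{c'}(\eta^+_{c'})\,v}{\ell-h}.$$
By (1) and (2),
$$\mathbb E_0X\le\frac{(d-m+\ell+h)(\ell+h)+m}{d(\ell-h)}\to1-\rho.$$
Fix $a>0$. Take $g=-\rho T^2/2$ on $\mathcal G$ and $g=-a$ elsewhere. Then $\mathbb E_1g\ge-\rho/2-o(1)$. By (7) and the concavity of $X\mapsto\sqrt{X/(X+\rho)}$,
$$\mathbb E_0e^g\le\sqrt{1-\rho}+e^{-a}+o(1).$$
Apply (4), and then let $a\to\infty$. $\blacksquare$

When $m/d\to0$, the leakage itself tends to zero, and a second-order test is needed.

**Lemma 5.** If $m/d\to0$, then $I^*(d,m)\ge(1-o(1))\,m(m+1)/(4d^2)$.

*Proof.* Put $r=m/d$ and consider a sequence of balanced GMMs. We may assume that $\bar I\le r^2$. Define
$$\Xi=S^{-1/2}S'S^{-1/2}-I,\qquad\xi=S^{-1/2}\nu,\qquad\Delta^2=\|\Xi\|_F^2+|\xi|^2.$$
If $\beta\ge0.99$, then all $\lambda_i$ lie in $[\frac12,2]$, and (5) gives $-\ln\beta\ge\Delta^2/36$. Thus (6) implies
$$\mathbb E_0\min(1,\Delta^2)=O(r^2).\tag{8}$$
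In particular, the event $\mathcal E=\{\Delta\le\frac12\}$ satisfies $\mathbb P_0(\mathcal E^c)=O(r^2)$.

*Step 1: a window of noise levels.* Write $D=D_c(\eta)$ and $Q(\eta)=\mathbb E[D(m-D)+\dot D]$. Fix $\varepsilon\in(0,\frac12)$. We find a deterministic interval $J$, of bounded logarithmic length, such that
$$\int_JQ(\eta)\,\frac{d\eta}\eta\ge(1-2\varepsilon)m(m+1).\tag{9}$$

We first claim that, for some $a>0$ and all large $d$, the condition $\mathbb ED/m\in[\varepsilon,1-\varepsilon]$ implies $\mathbb E[D(m-D)]\ge am^2$. Otherwise, along a subsequence and for suitable $\eta$, the variable $D/m$ converges in law to a nondegenerate Bernoulli variable. By (8), $\mathbb E_0|D_c-D_{c'}|/m\to0$. So $D_k/m$ has the same limit for some class $k$ depending on $d$.

If $m$ is unbounded, this contradicts $\operatorname{Var}D_k\le m$. If $m$ is bounded, then $\operatorname{tr}S_k=o(\eta)$ with probability bounded away from zero. A nonnegative Gaussian quadratic form $Y$ satisfies $\Pr(Y\le t\,\mathbb EY)\le2\sqrt t$, so $\mathbb E\operatorname{tr}S_k=o(\eta)$. This forces $D_k/m\to1$ in probability, again a contradiction. The claim follows.

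Choose $\eta_0$ with $\mathbb ED=m/2$, and let $J=[\eta_0e^{-2/a},\eta_0e^{2/a}]$. If $\mathbb ED/m$ remains in $[\varepsilon,1-\varepsilon]$ on one side of $\eta_0$ in $J$, the integral in (9) is at least $2m^2$. Otherwise $\mathbb ED$ increases by at least $(1-2\varepsilon)m$ across $J$. Chebyshev's sum inequality, applied to the eigenvalues of $B_c(\eta)$, gives $D(m-D)\ge m\dot D$. So $Q\ge(m+1)\mathbb E\dot D$, and (9) holds in this case too.

*Step 2: linearization.* Put $A_0=vv^T-I$, $R=(S+\eta I)^{-1}$ and $R'=(S'+\eta I)^{-1}$. By (1) and (2),
$$\mathbb E_0\operatorname{tr}[A_0\,\eta(R-R')]=Q(\eta)/d.$$
With $H=S'-S$, we have $R-R'=RHR-RHR'HR$. On $\mathcal E$, $R'\preceq2R$, and hence $\eta\operatorname{tr}(RHR'HR)\le2\Delta^2$. Off $\mathcal E$, we use $|\operatorname{tr}[A_0\eta(R-R')]|\le|v|^2+m$. By (8) and Hölder's inequality,
$$\mathbb E_0[(|v|^2+m)\min(1,\Delta^2)]=O(mr^{3/2})=o(m^2/d).$$
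Integrating over $J$ and using (9), we obtain
$$\mathbb E_0[\mathbf 1_{\mathcal E}\operatorname{tr}A\Xi]\ge(1-2\varepsilon-o(1))\frac{m(m+1)}d,\qquad A:=\int_JS^{1/2}RA_0RS^{1/2}\,d\eta.\tag{10}$$
In an eigenbasis of $S$, with eigenvalues $s_i$, the entries of $A$ are those of $A_0$ multiplied by
$$\int_J\frac{\sqrt{s_is_j}}{(s_i+\eta)(s_j+\eta)}\,d\eta\in[0,1].$$
Thus $\|A\|_F\le\|A_0\|_F$. In particular, $\mathbb E\|A\|_F^2\le m(m+1)$ and $\mathbb E\|A\|_F^4=O(m^4)$.

*Step 3: the test.* Put $\tilde z=S^{-1/2}(z-\Phi\mu_c)$ and
$$g_0=-\frac{\tilde z^TA\tilde z-\operatorname{tr}A}{2d}.$$
Let $g$ be $g_0$ clipped to $[-\sqrt r,\sqrt r]$. Under $\mathbb P_1$, $g_0$ has mean zero. Under $\mathbb P_0$, given $(\Phi,c,c')$, we have $\tilde z\sim\mathcal N(\xi,I+\Xi)$. On $\mathcal E$, the conditional mean and second moment of $g_0$ are therefore
$$-\frac{\operatorname{tr}A\Xi+\xi^TA\xi}{2d}\qquad\text{and}\qquad(1+O(\Delta))\frac{\|A\|_F^2}{2d^2}.$$
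The fourth moment of $g_0$ is $O(r^4)$, both under $\mathbb P_1$ and under $\mathbb P_0$ restricted to $\mathcal E$. Clipping thus changes these means by $O(r^{5/2})$. The event $\mathcal E^c$ contributes $O(r^{5/2})$ to $\mathbb E_0g$ and to $\mathbb E_0g^2$. By (8) and Hölder's inequality, the terms $\xi^TA\xi$ and $O(\Delta)$ contribute $o(r^2)$. With (10), this gives
$$\mathbb E_1g-\mathbb E_0g\ge(1-2\varepsilon-o(1))\frac{m(m+1)}{2d^2},\qquad\mathbb E_0g^2\le(1+o(1))\frac{m(m+1)}{2d^2}.$$
Since $\ln\mathbb E_0e^g\le\mathbb E_0g+\frac12(1+\sqrt r)\mathbb E_0g^2$, inequality (4) yields
$$\bar I\ge(1-4\varepsilon-o(1))\frac{m(m+1)}{4d^2}.$$
Let $\varepsilon\to0$. $\blacksquare$

We can now prove the main result.

**Theorem 1.** For all $1\le m<d$,
$$\max\Big\{\frac{m^2}{768d^2},\ \frac12\ln\frac d{d-m+1}-\frac43\Big\}\le\Lambda(d,m)\le G(d,m),\tag{11}$$
and the two bounds are within an absolute constant factor of each other. Moreover,
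$$\lim_{d\to\infty}\ \max_{1\le m<d}\Big|\frac{\Lambda(d,m)}{G(d,m)}-1\Big|=0.$$

*Proof.* *Converse.* The first lower bound follows directly from Lemmas 1 and 3. For the second, put $t=(d-m+1)/d$. For $m<j\le d$, we have $j/d\ge1-t$ and $j/(j-m+1)\ge1/t$. The same lemmas give the bound, since $\frac t2\ln\frac1t\le\frac1{2e}$ and $1.14+\frac1{2e}<\frac43$.

The standard estimates $\ln s-1/s<\psi(s)<\ln s$ and $\psi'(s)\le s^{-1}+s^{-2}$ give
$$G\le\tfrac12\ln\tfrac d{d-m}+1,\qquad\text{and}\qquad G\le5m^2/d^2\ \text{ for } m\le d/2.$$
This proves the constant-factor statement.

To prove $\liminf\Lambda/G\ge1$ uniformly, it suffices to treat sequences with $m/d\to\rho\in[0,1]$. Let $j$ attain the minimum in Lemma 1. Passing to a subsequence, assume that $m/j\to\rho'\ge\rho$.

- If $\rho=1$, both bounds in (11) diverge and their difference is bounded.
- If $0<\rho<1$, then $G\to\varphi(\rho)$. When $\rho'=1$, Lemma 3 makes $(j/d)I^*(j,m)$ diverge. Otherwise Lemma 4 gives $\liminf\Lambda\ge(\rho/\rho')\varphi(\rho')\ge\varphi(\rho)$, because $\varphi(s)/s$ is increasing.
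- If $\rho=0$, the expansion $\psi'(s)=s^{-1}+\frac12s^{-2}+O(s^{-3})$ gives $G\sim m(m+1)/(4d^2)$. When $\rho'=0$, apply Lemma 5 in dimension $j\le d$. Otherwise $d/j\to\infty$, and the bound $\Lambda\ge m^2/(768jd)$ from Lemma 3 suffices.

*Achievability.* Alice transmits in the row space of $\Phi_{\rm b}$, which we identify with $\mathbb R^d$. Its unit sphere can be partitioned into $K$ cells of equal area and diameter at most $\theta_K=O_d(K^{-1/(d-1)})$ [13]. Choose one point $u_k$ in each cell, no two of them parallel, and set
$$p_k=\frac1K,\qquad\mu_k=0,\qquad\Sigma_k=\frac P{d-1}(I-u_ku_k^T).\tag{12}$$
This GMM is decodable and has power $P$.

Eve's noiseless observation is a function of the projection $x_V$ on some $m$-dimensional subspace $V$. Put $s(u)=\operatorname{dist}(u,V)$. As in [7], we compare her observation with a Gaussian. The divergence of the projected class with normal $u$ from $\mathcal N(0,\frac PdI_m)$ is
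$$F(u)=\frac12\Big[\frac d{d-1}\big(m-1+s(u)^2\big)-m-m\ln\frac d{d-1}\Big]-\ln s(u)\ \ge0.$$
For uniform $u$, the variable $s(u)^2$ has the $\mathrm{Beta}(\frac{d-m}2,\frac m2)$ law. Hence $\mathbb EF(u)=G(d,m)$.

Since $F$ is infinite on $V$, we treat separately the classes with $s(u_k)<\sqrt{\theta_K}$. Their total probability $q$ is $O_d(\sqrt{\theta_K})$, uniformly in $V$. For every other class, $F(u_k)\le F(u)+O_d(\sqrt{\theta_K})$ for all $u$ in its cell. Reveal to Eve which of the two groups contains $c$. With $h_2$ the binary entropy, this gives
$$\mathbb I(c;x_V)\le h_2(q)+q\ln K+G(d,m)+O_d(\sqrt{\theta_K}).$$
The right side tends to $G(d,m)$ as $K\to\infty$, uniformly in $V$. $\blacksquare$

The lower bound disappears if a message may use several Gaussians. Fix $K$ and partition the sphere into $N$ cells as above. Give each message one normal from every cell, with no two of the $KN$ normals parallel. Alice draws a cell uniformly and transmits from the corresponding Gaussian in (12). Bob still decodes in the low-noise limit.

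For each $t>0$, the projected class law is uniformly continuous in total variation on the compact set where $\operatorname{dist}(u,V)\ge t$. Eve's laws under any two messages are therefore within $O_d(t)+o(1)$ in total variation as $N\to\infty$, uniformly in $V$. Since $t$ is arbitrary and $K$ is fixed, the worst-case leakage tends to zero.

## IV. Numerical Results

The experiments in [7] use $d=6$ and $m=4$. The table evaluates $G$ at this antenna ratio. The finite entries are upper bounds on $\Lambda$, and the last entry is its exact limit.

| $(d,m)$ | $(6,4)$ | $(12,8)$ | $(24,16)$ | $(48,32)$ | limit |
|---|---|---|---|---|---|
| $G$ in bits | 0.556 | 0.424 | 0.365 | 0.337 | 0.312 |

For $(d,m)=(6,4)$ and all large $K$, the design (12) delivers $\log_2K$ bits to Bob and less than $0.56$ bit to every eavesdropper. The worst-case leakage of the design in [7] tends to $\log_2K$ bits. The explicit lower bound in (11) is loose at this size: it is about $8\times10^{-4}$ bit.

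## V. Conclusions

With one Gaussian per message, the almost-everywhere secrecy of [7] cannot be made uniform over eavesdropper channels. For decodable GMMs with vanishing message probabilities, the least worst-case leakage is positive for all $1\le m<d$. Equidistributed hyperplanes achieve it within an absolute constant factor, and they are asymptotically optimal as $d\to\infty$, uniformly in $m$. The exact value at finite $d$ remains open, as does the corresponding problem at a fixed positive noise level.
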